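# CONTINUITY OF THE FENCHEL TRANSFORM BY A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Back proved the following for an arbitrary separated dual system. If a net of closed convex functions converges in a Mosco sense (from above for the Mackey topology, from below along all weakly convergent nets) to a function other than the constant $+\infty$, then the conjugates converge in Joly's topology. A short proof of this theorem is given. It consists of one compactness argument and one separation of convex sets.

2020 Mathematics Subject Classification: Primary 46N10, 49J45; Secondary 46A20, 52A41

---

Throughout, $E$ and $E'$ are real vector spaces in separating duality. We write $\Gamma(E)$ for the set of proper convex weakly lower-semicontinuous functions on $E$, together with the two constants $\pm\infty$, and likewise $\Gamma(E')$. The Fenchel transform sends $f\in\Gamma(E)$ to its conjugate $f^*\in\Gamma(E')$, given by

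$$f^*(x')=\sup\{\langle x,x'\rangle-f(x)\mid x\in E\}.$$

The subject of this note is a theorem of Back [1], which deduces the convergence of a net of conjugates $f_\ell^*$ from conditions on the $f_\ell$ themselves. Our purpose is to prove it, in its full generality, by an elementary argument.

Results of this kind go back to Wijsman [8] in finite dimensions and to Mosco [5] in reflexive Banach spaces. Joly [4] introduced the topologies used below, and Back obtained a theorem valid for nets on every separated dual system. His proof combines a minimax identity, Fenchel's duality theorem, a recession formula of Rockafellar [6], a rescaling argument and several constructions of subnets. Beer [2] later gave a geometric proof for reflexive Banach spaces. For further work on sequences see Zabell [9] and Correa, Pérez-Aros and Santander [3].

The closest argument to ours is Beer's. From it comes the plan of separating an epigraph from a piece of the graph of an affine function and then estimating the slope of the separating hyperplane. What we add is the choice of that piece: it lies over a weakly compact set enlarged by a weak neighborhood of the origin. This removes the need for a norm and for reflexivity, and it replaces all the tools listed above. We know of no earlier proof of Back's theorem along these lines. (The account of Beer's argument is from memory, and we have not been able to consult [9].)

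Part 1 recalls the definitions and explains why compact sets alone are not enough. Part 2 contains the proof, followed by a remark and two examples on the hypotheses.

Apart from elementary topology, the proof needs only the following form of the Hahn–Banach theorem [7, Theorem 3.4(a)]. *If $A$ and $B$ are disjoint nonempty convex subsets of a real topological vector space and $A$ is open, then there are a continuous linear form $\Lambda$ and a real number $b$ with $\Lambda<b$ on $A$ and $\Lambda\geq b$ on $B$.*

## 1. Convergence in $\Gamma(E)$ and $\Gamma(E')$

Our notation follows [1]. The weak topology of $E$ is $\sigma$, and the Mackey topologies of $E$ and $E'$ are $\tau$ and $\tau'$. Thus $\sigma\subset\tau$, and a base of $\tau'$-neighborhoods of the origin is formed by the polars

$$K^\circ=\{x'\in E'\mid \langle k,x'\rangle\leq 1\text{ for all }k\in K\}$$

of the weakly compact disks (nonempty convex balanced sets) $K\subset E$. The indicator $\psi_A$ of a set $A$ equals $0$ on $A$ and $+\infty$ off $A$.

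Three conditions on a net $(f_\ell,\ \ell\in L)$ and a function $f$ will concern us:

$$\limsup_\ell\ \inf_{U} f_\ell\ \leq\ \inf_{U} f\qquad\text{for all }U\in\tau; \tag{1.1}$$

$$\limsup_\ell\ \inf_{U'} f_\ell^*\ \leq\ \inf_{U'} f^*\qquad\text{for all }U'\in\tau'; \tag{1.2}$$

$$f(x)\leq\liminf_i f_{\ell_i}(x_i)\qquad\text{for all subnets }(f_{\ell_i})\text{ and all nets }x_i\to x\text{ weakly}. \tag{1.3}$$

The net is *$M_{\tau\sigma}$-convergent* to $f$ when (1.1) and (1.3) hold. Convergence of $(f_\ell^*)$ to $f^*$ in Joly's topology $\mathscr T_{\tau'\tau}$ means that (1.1) and (1.2) hold.

To verify (1.2) one must find affine minorants of the $f_\ell$ with nearly prescribed slope. After an affine function has been subtracted, $f$ is positive and the prescribed slope is zero. In a reflexive Banach space one can take a large ball $B$, on which $f_\ell$ is eventually positive, and separate $B\times\{0\}$ from the epigraph of $f_\ell$. The epigraph has a point of bounded height over the middle of $B$, which forces the hyperplane to be nearly horizontal.

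This uses the fact that $B$ is both weakly compact and a neighborhood. The next example, taken in substance from [1, Example 1], shows what can happen when no such set exists.

**EXAMPLE 1.** Let $E$ be the space of finitely supported sequences with the $\ell^1$ norm, $E'$ its dual, and $e_n$ the unit vectors. Since $e_n/n\to0$ in norm, the functions $f_n=\psi_{\{e_n/n\}}$ are $M_{\tau\sigma}$-convergent to $\psi_{\{0\}}$. Let $C$ be a nonempty weakly compact convex set. By Baire's theorem, one of the subspaces $\operatorname{span}\{e_1,\dots,e_m\}$ contains a nonempty relatively weakly open part of $C$, and by convexity it then contains all of $C$. For $n>m$ the epigraph of $f_n$ has no point over $C$. It can be separated from $C\times\{0\}$ by a vertical hyperplane, which yields no minorant.

The remedy is to replace $C$ by $C+V$, with $V$ a small weak neighborhood of the origin. Condition (1.3) keeps the functions positive on this larger set, and because the set is open, (1.1) supplies a point of the epigraph over it.

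## 2. The Separation Proof and Examples

**THEOREM** (Back [1]). *Let $(E,E')$ be a separated dual system, and let $(f_\ell,\ \ell\in L)$ be a net in $\Gamma(E)$ which is $M_{\tau\sigma}$-convergent to $f\in\Gamma(E)$, where $f\not\equiv+\infty$. Then $f_\ell^*\to f^*$ in $\mathscr T_{\tau'\tau}$.*

**PROOF.** Only (1.2) needs proof. Choose $y\in E$ and $s\in\mathbb R$ with $f(y)<s$. By (1.1),

$$\text{each weak neighborhood of }y\text{ eventually contains a point at which }f_\ell<s. \tag{2.1}$$

Let $U'\in\tau'$, and let $\alpha$ be any real number greater than $\inf_{U'}f^*$. (If there is none, the inequality in (1.2) is trivial.) Take $x_0'\in U'$ with $f^*(x_0')<\alpha$, and a weakly compact disk $K$ with $x_0'+K^\circ\subset U'$. Put

$$h=\langle\,\cdot\,,x_0'\rangle-\alpha,\qquad g=f-h,\qquad g_\ell=f_\ell-h.$$

Then $g>0$ on $E$. Since $h$ is weakly continuous, the $g_\ell$ and $g$ satisfy (1.3). It is enough to find, for all large $\ell$,

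$$x'\in K^\circ\quad\text{with}\quad\langle\,\cdot\,,x'\rangle\leq g_\ell, \tag{2.2}$$

for then $x_0'+x'\in U'$ and $f_\ell^*(x_0'+x')\leq\alpha$.

Fix $t>\max\{0,\ s-h(y)\}$. With $[0,y]$ denoting the segment from $0$ to $y$, form the weakly compact convex set

$$C=[0,y]+tK.$$

*Step 1. There is a weakly open convex neighborhood $V$ of the origin such that eventually $g_\ell>0$ on $C+V$.*

Suppose not. Consider the pairs $i=(V_i,\ell_i)$, with $V_i$ such a neighborhood and $\ell_i\in L$, for which there exist $c_i\in C$ and $v_i\in V_i$ with $g_{\ell_i}(c_i+v_i)\leq0$. Every neighborhood occurs with a cofinal set of indices. So these pairs are directed by reverse inclusion and the order of $L$, they define a subnet $(g_{\ell_i})$, and $v_i\to0$ weakly. Along a further subnet $c_i$ converges weakly to some $c\in C$. Now (1.3) gives $g(c)\leq0$, a contradiction.

*Step 2. Separation.*

Put $W=C+V$. Apply (2.1) to the neighborhood $\{x\in y+V\mid s-h(x)<t\}$ of $y$. For all large $\ell$ we obtain $y_\ell\in y+V$ with $g_\ell(y_\ell)<t$, and by Step 1 we also have $g_\ell>0$ on $W$. Fix such an $\ell$, and note that $W$ contains both $0$ and $y_\ell+tK$.

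In $(E,\sigma)\times\mathbb R$, the open convex set $W\times(-\infty,0)$ is disjoint from the epigraph of $g_\ell$. Separate them by a continuous linear form $\Lambda(x,r)=\lambda r-\langle x,x'\rangle$, where $x'\in E'$, with $\Lambda<b$ on the first set and $\Lambda\geq b$ on the second. The first set contains $(y_\ell,-1)$ and the second contains $(y_\ell,t)$. Hence $\lambda>0$, and we may take $\lambda=1$. The affine function $a=\langle\,\cdot\,,x'\rangle+b$ then satisfies

$$a\geq0\ \text{ on }W,\qquad a\leq g_\ell\ \text{ on }E.$$

Since $b=a(0)\geq0$, we have $\langle\,\cdot\,,x'\rangle\leq g_\ell$. For $k\in K$ the point $y_\ell-tk$ lies in $W$, so

$$t\langle k,x'\rangle=a(y_\ell)-a(y_\ell-tk)\leq a(y_\ell)<t.$$

Thus $x'\in K^\circ$, and (2.2) holds. $\square$

**REMARK.** The proof uses neither the lower semicontinuity of the $f_\ell$ nor the convexity of $f$, and it uses (1.1) only through (2.1). It therefore also establishes the following. *Let the $f_\ell\colon E\to\bar{\mathbb R}$ have convex epigraphs, and let $f\colon E\to\bar{\mathbb R}$ be arbitrary. If (1.3) holds, and (2.1) holds for some $y\in E$ and $s\in\mathbb R$, then (1.2) holds.* Hypotheses resembling (2.1) are known for sequences in Banach spaces; see [3, Theorems 5.1 and 5.5].

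Two elementary examples show that (2.1) is strictly weaker than what the Theorem assumes, and that it cannot be omitted.

**EXAMPLE 2.** Let $E=E'=\ell^2$, $f_n=\psi_{\{e_n\}}$ and $f=\psi_{\{0\}}$. As $e_n\to0$ weakly, (1.3) holds, and so does (2.1) with $y=0$ and $s=1$. The Remark therefore gives (1.2), although (1.1) fails for the open unit ball.

**EXAMPLE 3.** Let $E=E'=\mathbb R$ and $f_n=\psi_{\{n\}}$. This sequence is $M_{\tau\sigma}$-convergent to $f\equiv+\infty$, and no pair $(y,s)$ satisfies (2.1). Here $f^*\equiv-\infty$ and $f_n^*(x')=nx'$, so (1.2) fails for $U'=(1,2)$.
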